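\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\dF}{\Delta\mu_F}

\begin{document}

\title{Heredity at the Landauer limit takes three templates\\ in a self-templating polymer ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when polymers can preserve sequence information at the minimum fuel cost if their only templates are their own copies. We use the deterministic template copying ensemble, remove its permanent template, and let each assembly be catalyzed by $n$ members of the population with finite specificity. No sequence is favored. For $n=1$, no steady state holds information. For $n=2$, with enough fuel and specificity, every long sequence can be stably inherited. However, at any fixed fuel per monomer, the information of long chains stays a positive fraction below the Landauer limit in every steady state. For $n\ge3$ and specificity above an explicit value, stable states reach that limit for long chains if and only if the fuel per monomer does not exceed an explicit threshold. Heredity requires order in the Potts model on a tree with branching number $n$, and heredity at the Landauer limit requires order at branching number $n-1$. The impossibility results hold for all rate constants. The stable states use a tuned rate constant and one specific form of competition. For two letters the characterization of the Landauer limit is complete; for larger alphabets one window of specificities remains open.
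\end{abstract}

\section{Introduction}

Genetic information outlives every molecule that carries it. Thermodynamic accounts of copying usually set this fact aside and supply a template that never decays. With such a template, the cost of copying is well understood: in units of $k_BT$, the free energy spent on a persistent copy is at least the information it carries \cite{otw,qureshi,genthon27}. Following \cite{genthon25}, we call this the Landauer limit.

A convenient setting is the template copying ensemble of Genthon et al.\ \cite{genthon25}. Its parameters are the chain length $L$, the alphabet size $m$, the specificity $a$, and the free energies per monomer of assembly, $\Delta\mu_r$, and of the fuel, $\dF$. Hern\'andez \cite{hernandez} treated this ensemble as a channel, computed its information-to-energy ratio, and optimized the ratio over the alphabet. Genthon et al.\ \cite{genthon27} then showed that the ratio $I/(L\dF)$ tends to one for long chains if the speed of the templated pathway is tuned. All three papers keep the permanent template. Letting copies serve as templates is left open in \cite{genthon25}, and letting them interact is left open in \cite{hernandez}.

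Here we take both steps, so that errors accumulate over generations, and ask whether the Landauer limit can still be reached. In Eigen's theory \cite{eigen}, and in its versions with explicit polymerization and product inhibition \cite{matsubara23,matsubara26}, a fitter master sequence counters the errors. Our chemistry treats all sequences alike, so any information in the population is a memory of its past. It is known that cooperative replication can break this symmetry \cite{hypercycle,toyabe}, and the restoration of a signal by comparing copies goes back to von Neumann \cite{neumann}. Our question is how much fuel this takes.

We obtain three results for an ensemble in which each assembly involves $n$ templates. First, we find the exact condition on fuel and specificity for an informative steady state to exist, at every length (Theorem~\ref{th:onset}). It always fails for $n=1$. Second, with enough fuel and specificity and a suitable competition rule, $n=2$ makes all $m^L$ sequences heritable, however large $L$ is (Theorem~\ref{th:her}). The third and main result concerns the Landauer limit (Theorem~\ref{th:main}). Two templates never reach it at finite specificity. Three or more sufficiently specific templates reach it up to an explicit information per monomer, and not beyond. The upper bound covers all steady states, including those that are not clouds around one consensus sequence.

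\section{Joint distribution of ancestors and copies}

Fix $m\ge2$, $0<a<\infty$, $\dF>0$ and an integer $n\ge1$. Put $B=e^a$ and $\Delta=L\dF$. Sequences belong to $\Omega=\{1,\dots,m\}^L$, and $q(s,t)$ is the Hamming distance. On sequences or on single letters, $u$ is the uniform law, $\av{\phi}$ is the mean under $u$, and $\|\phi\|_\alpha=\av{|\phi|^\alpha}^{1/\alpha}$. We write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence. The normalized recognition kernel is
\[
W(\sigma,\sigma')=\frac{1+(B-1)\mathbf 1[\sigma=\sigma']}{B+m-1},\qquad
K(s,t)=\prod_{i=1}^L W(s_i,t_i)\propto e^{-aq(s,t)} .
\]
Thus $Ww=\rho w+(1-\rho)\av w$, where $\rho=(B-1)/(B+m-1)$. Both kernels are symmetric and positive definite.

We retain the two reversible pathways of \cite{genthon25}. The spontaneous pathway ignores the sequence and uses no fuel. The fuel-driven pathway for $s$ is now catalyzed by any $n$ polymers $t_1,\dots,t_n$, which multiply its forward and backward rates by $\prod_j e^{-aq(s,t_j)}$. Let $g(s)$ be the concentration of $s$ in units of $e^{(\dF-\Delta\mu_r)L}$, and measure time in spontaneous lifetimes. Mass action and local detailed balance give
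\begin{equation}\label{eq:dyn}
\dot g=\kappa\,(1-g)-(g-g_0),\qquad \kappa=k\,(Kg)^n,\qquad g_0=e^{-\Delta}.
\end{equation}
The steady states are the positive solutions of
\begin{equation}\label{eq:ss}
g=\Phi(\kappa),\qquad \Phi(\kappa)=\frac{g_0+\kappa}{1+\kappa}.
\end{equation}

The prefactor $k>0$ is common to all sequences. It may depend on the population, for example through competition for a polymerase. Our impossibility results hold for every value of $k$, and hence for every such dependence. Stability does depend on the competition rule, and for stability statements we use
\begin{equation}\label{eq:comp}
k=k_0\,\|g\|_K^{-n},\qquad \|g\|_K=\av{g\,Kg}^{1/2}.
\end{equation}
This describes inhibition by pairs of similar strands. It makes $\kappa$ depend on the composition of the population and not on its size. \emph{Stable} will mean Lyapunov stable against perturbations of all $m^L$ concentrations.

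To define the channel, identify the letters with residues modulo $m$. If $g$ is a steady state, then so is each translate $g(\cdot-t)$, with the same stability. Choose an ancestral message $T$ uniformly in $\Omega$, prepare the corresponding translate, and sample one polymer $S$ at any later time. The marginal of $S$ is uniform. With $p=g/\sum_s g(s)$, we therefore have
\begin{equation}\label{eq:I}
I=I(T;S)=D(p\|u)=\E_p\log g-\log\av g\le\Delta .
\end{equation}
The inequality follows from $g_0\le g\le1$, and is the Landauer limit of \cite{qureshi,genthon27}. For any other encoding into steady states, $I(T;S)$ is at most the average of $D(p\|u)$. Our upper bounds thus apply to all encodings.

A few single-letter quantities govern the results. The \emph{spread} of a positive vector is $\spr(w)=\max w/\min w$. For $R,r\ge1$, define
\[
f(R)=\frac{BR+m-1}{R+B+m-2},\qquad \lambda(R)=\frac{Rf'(R)}{f(R)},\qquad
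C(r)=\max_{\spr(Q)\le r}D(Q\|u),
\]
where $Q$ ranges over laws on letters. Let $R_j$ be the largest root of
\begin{equation}\label{eq:potts}
R=f(R)^j .
\end{equation}
This is the recursion of the ferromagnetic Potts model on a tree with branching number $j$, and $R_j>1$ says that an ordered state exists \cite{haggstrom,galanis}. The function $f$ increases from $1$ to $B$, so $R\le f(R)^j$ implies $R\le R_j$. Since $f(R)<R$ for $R>1$, we have $R_0=R_1=1$.

\begin{lemma}\label{lem:one}
\begin{enumerate}
\item[(i)] $\spr(Ww)\le f(\spr(w))$, with equality for $w=(R,1,\dots,1)$, $R\ge1$.
\item[(ii)] If $\{R>1:f(R)^j>R\}$ is nonempty, it is an interval with right endpoint $R_j$, and $j\lambda(R_j)<1$.
\item[(iii)] If $r\ge(m-1)^2$, the maximum defining $C(r)$ is attained at $Q\propto(r,1,\dots,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Normalize $\min w=1$ and let $R=\max w$. Then $\spr(Ww)=1+(B-1)(R-1)/(B-1+\sum w)$, and $\sum w\ge R+m-1$.

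(ii) We have
\[
\lambda(R)=\frac{(B-1)(B+m-1)R}{(BR+m-1)(R+B+m-2)} .
\]
Hence $1/\lambda$ is strictly convex and tends to infinity. The function $j\log f(e^h)-h$ vanishes at $h=0$ and has derivative $j\lambda(e^h)-1$. This derivative is positive on a single bounded interval and negative outside its closure. Both claims follow.

(iii) The same optimization appears in \cite{qureshi}. By convexity, we may take $Q$ proportional to $r$ on a fraction $\varphi\ge1/m$ of the letters and to $1$ on the rest. The derivative of $D(Q\|u)$ in $\varphi$ has the sign of $r\log r-(r-1)[1+\varphi(r-1)]$. This is nonpositive, because $r\log r\le(r-1)\sqrt r$, and $(r+m-1)/m\ge\sqrt r$ when $\sqrt r\ge m-1$.
\end{proof}

In the notation of \cite{hernandez}, the law in (iii) has error fraction $x=(m-1)/(r+m-1)$ and information $D(x\|x_r)=\log m-x\log(m-1)-H(x)$. Here $x_r=1-1/m$ and $H$ is the binary entropy.

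\section{Mutual information without a permanent template}

We first locate the onset of heredity. Put
\[
\Psi(r)=\left(\frac{e^{\Delta/2}\sqrt r+1}{e^{\Delta/2}+\sqrt r}\right)^2 .
\]

\begin{theorem}\label{th:onset}
For any $L$, a nonuniform steady state exists for some $k>0$ if and only if $R\le\Psi(f(R)^n)$ for some $R>1$. For $m=2$, this condition is
\[
n\,\tanh(a/2)\,\tanh(L\dF/4)>1 .
\]
Every steady state satisfies $I\le L\,C(R_n)$. In particular, $I=0$ when $n=1$.
\end{theorem}

\begin{proof}
We apply Birkhoff's contraction idea \cite{birkhoff} one site at a time. For $r\ge1$, the maximum over $\kappa$ of $\Phi(r\kappa)/\Phi(\kappa)$ is $\Psi(r)\le r$, attained at $\kappa=(g_0/r)^{1/2}$.

Given a steady state, let $R$ be the largest ratio $g(s)/g(s')$ with $q(s,s')=1$. Applying $W$ at the sites other than $i$ preserves this bound at site $i$. Applying it at $i$ lowers the bound to $f(R)$, by Lemma~\ref{lem:one}(i). Equation~\eqref{eq:ss} then gives $R\le\Psi(f(R)^n)$, and $R>1$ if $g$ is nonuniform. It also gives $R\le R_n$. So every conditional law of one letter under $p$ has spread at most $R_n$, and the chain rule yields $I\le L\,C(R_n)$.

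Conversely, suppose $1<R\le\Psi(f(R)^n)$. By continuity, some $\kappa_1>0$ satisfies $\Phi(f(R)^n\kappa_1)=R\,\Phi(\kappa_1)$. Set $g(s)=R\,\Phi(\kappa_1)$ if $s_1=1$, and $g(s)=\Phi(\kappa_1)$ otherwise. The two values of $Kg$ have ratio $f(R)$, so $g$ solves \eqref{eq:ss} for a suitable $k$.

For $m=2$, the functions $\log f(e^h)$ and $\log\Psi(e^h)$ are increasing and strictly concave on $h\ge0$. They vanish at $0$, with slopes $\tanh(a/2)$ and $\tanh(\Delta/4)$. This gives the stated condition.
\end{proof}

The state just constructed remembers one letter. With a finite fuel per monomer, the whole sequence can be remembered.

\begin{theorem}\label{th:her}
Suppose that $f(R)^n>R$ for some $R>1$, and that $\dF>\log R_n$. Use the rule \eqref{eq:comp}. For all large $L$ there is a $k_0$ such that each $t\in\Omega$ has a linearly stable steady state with
\[
p(s)\propto(1+o(1))\,R_n^{-q(s,t)}\quad\text{uniformly in }s .
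\]
Hence $I/L\to D(x\|x_r)$ with $x=(m-1)/(R_n+m-1)$. This meets the bound of Theorem~\ref{th:onset} when $R_n\ge(m-1)^2$.
\end{theorem}

\begin{proof}
Let $\zeta=(\dF-\log R_n)/2$ and $g^*(s)=e^{-\zeta L}R_n^{-q(s,t)}$. Both $g^*$ and $g_0/g^*$ are at most $e^{-\zeta L}$. By \eqref{eq:potts}, $(Kg^*)^n\propto g^*$, so we can choose $k_0$, independently of $t$, to make $\kappa=g^*$ at $g=g^*$.

Consider the Markov kernel $\Pi(s,s')=K(s,s')g^*(s')/Kg^*(s)$. Let $\pi$ denote averaging under its reversible law, which is proportional to $g^*Kg^*$. For $\eta=\log(g/g^*)$, Eq.~\eqref{eq:dyn} becomes
\begin{gather*}
\dot\eta=e^{N(\eta)-\eta}-1+\Big[\frac{g_0}{g^*}e^{-\eta}-g^*e^{N(\eta)}\Big],\\
N(\eta)=n\log\Pi e^\eta-\frac n2\log\pi(e^\eta\,\Pi e^\eta).
\end{gather*}
We work in the supremum norm, on $\|\eta\|_\infty\le1$. The bracket and its derivative are $O(e^{-\zeta L})$. The remaining part vanishes at $0$, has second derivative bounded uniformly in $L$, and has derivative $\mathcal A=n(\Pi-\pi)-1$ at $0$.

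The kernel $\Pi$ is a product of reversible single-site kernels. Their nontrivial eigenvalues are $\lambda=\lambda(R_n)$ and, if $m\ge3$, the smaller positive number $(B-1)/(R_n+B+m-2)$. Total variation is subadditive over independent sites, so $\|\Pi^j-\pi\|=O(L\lambda^j)$. Lemma~\ref{lem:one}(ii) gives $n\lambda<1$. Summing the exponential series, we obtain
\[
\|e^{\tau\mathcal A}\|=O\big(Le^{-(1-n\lambda)\tau}\big)\quad(\tau\ge0),\qquad \|\mathcal A^{-1}\|=O(L).
\]
The contraction mapping theorem now gives a steady state with $\|\eta\|_\infty=O(Le^{-\zeta L})$. Its Jacobian differs from $\mathcal A$ by $O(Le^{-\zeta L})$. By Gr\"onwall's inequality, this lowers the decay rate by at most $O(L^2e^{-\zeta L})$, so the state is linearly stable.
\end{proof}

For $j=2$, the substitution $y=\sqrt R$ turns \eqref{eq:potts} into
\begin{equation}\label{eq:quad}
(y-1)\,[\,y^2-(B-1)y+m-1\,]=0 .
\end{equation}
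Two templates therefore satisfy the specificity hypothesis of Theorem~\ref{th:her} exactly when $e^a>1+2\sqrt{m-1}$, a condition that does not involve $L$.

\section{The information-to-energy ratio of heredity}

We now ask when $I/(L\dF)$ can tend to one. Define
\begin{equation}\label{eq:star}
r_*=f(R_{n-1})^n,\qquad B_o=\frac{m-2}{(m-1)^{1-2/n}-1}\quad(n\ge3),
\end{equation}
with the limiting value $B_o=n/(n-2)$ for $m=2$.

\begin{theorem}\label{th:main}
Fix $m$, $a$, $n$ and $\dF>0$.
\begin{enumerate}
\item[(a)] Suppose $n\ge3$, $e^a>B_o$ and $\dF\le C(r_*)$. Under the rule \eqref{eq:comp}, with a suitable $k_0=k_0(L)$, there are stable steady states with $I/L\to\dF$. For these specificities,
\[
C(r_*)=D(x_*\|x_r)>0,\qquad x_*=\frac{m-1}{r_*+m-1}.
\]
\item[(b)] Suppose $\dF>C(r_*)$. There is a $\delta>0$ such that, for all large $L$ and all $k>0$, every steady state has $I/L\le\dF-\delta$. For $n\le2$ we have $C(r_*)=0$, so this holds at every finite specificity and every positive fuel.
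\end{enumerate}
\end{theorem}

For two letters, the Landauer limit is thus reached at some positive fuel if and only if $(n-1)\tanh(a/2)>1$. Heredity itself needs only $n\tanh(a/2)>1$.

The loss of one template has a simple heuristic explanation. Efficiency requires the typical copy to sit near the concentration ceiling set by the fuel. Better sequences cannot be more abundant than that, so the templates are no better than their copies. If an effective bias $w$ acts on each letter, a copy and one of its templates have the joint law $w(\sigma)W(\sigma,\sigma')w(\sigma')$, up to normalization. The copy then has bias $w\cdot Ww$, while $n$ templates supply $(Ww)^n$. After one factor cancels, $(Ww)^{n-1}$ must reproduce $w$.

In both proofs, $\beta=1-1/n$, and $\lesssim$ denotes an inequality up to a factor $e^{o(L)}$.

\subsection{Reaching the limit}

We prove part (a) by maximizing a Lyapunov function and estimating the maximizer with an operator norm. The link between such norms and the Potts recursion, and the value $B_o$, are known from spin systems on random regular graphs \cite{galanis}. We derive the facts that we need.

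\medskip\noindent\textbf{Step 1: a single site.}
For $\omega\in[1/2,\beta]$ and nonzero $w\ge0$, let
\[
\Theta_\omega(w)=\frac{\av{w\,Ww}}{\|w\|_{1/\omega}^2},\qquad c(\omega)=\log\max_w\Theta_\omega(w).
\]
At $\omega=1/2$, only constants are maximizers. We claim that at $\omega=\beta$ the only maximizer, up to scaling and permutation, is $(R_{n-1},1,\dots,1)$.

A maximizer is positive, since raising a zero entry increases the numerator to first order and leaves the denominator unchanged to that order. Its entries are roots of the strictly convex function
\[
h(y)=\rho y+(1-\rho)\av w-\Lambda y^{1/(n-1)},\qquad \Lambda=\av{w\,Ww}/\av{w^{1/\beta}} .
\]
A nonconstant maximizer therefore takes two values, and $h'>0$ at the larger one. If two entries had the larger value, moving them by $\pm\epsilon$ would increase $\log\Theta_\beta$ by $2\epsilon^2h'/(m\av{w\,Ww})+o(\epsilon^2)$. Hence $w\propto(R,1,\dots,1)$ with $R\ge1$. Along this family, $d\Theta_\beta/dR$ has the sign of $f(R)^{n-1}-R$. By Lemma~\ref{lem:one}(ii), the claim follows once we know that $\Theta_\beta>1$ somewhere in the family.

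For $m=2$, this holds because $B>B_o$ means $(n-1)f'(1)>1$. For $m\ge3$, take $\bar R=(m-1)^{2\beta}>m-1$. Direct substitution gives
\[
\Theta_\beta(\bar R,1,\dots,1)-1=\frac{(\bar R-1)(\bar R-m+1)(B-B_o)}{m\bar R\,(B+m-1)}>0 .
\]
This proves the claim. Moreover, $f(\bar R)$ increases with $B$ and equals $(m-1)^{2/n}$ at $B=B_o$. Thus $f(\bar R)^{n-1}\ge\bar R$, and $r_*=R_{n-1}^{1/\beta}\ge(m-1)^2$. The last inequality is trivial for $m=2$. Lemma~\ref{lem:one}(iii) now gives the formula for $C(r_*)$.

\medskip\noindent\textbf{Step 2: a trial set.}
The Gibbs variational principle, applied to the numerator and denominator of $\Theta_\omega$, gives
\begin{equation}\label{eq:dual}
c(\omega)=\max_P\{2\omega D(P_1\|u)-D(P\|uW)\}.
\end{equation}
Here $P$ ranges over symmetric laws on pairs of letters, $P_1$ is its marginal, and $uW$ is the law $W(\sigma,\sigma')/m$. For each maximizer $P$, the vector $P_1^\omega$ maximizes $\Theta_\omega$. The function $c$ is convex. By Step 1, its one-sided derivatives at $1/2$ and $\beta$ are $0$ and $2C(r_*)$.

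Fix $0<I_0<\dF$. Then $2I_0$ is a subgradient of $c$ at some $\omega\in(1/2,\beta)$, which we also fix. So $I_0$ is a convex combination of the values $D(P_1\|u)$ of two maximizers of \eqref{eq:dual}, possibly equal. Split the sites into two groups in these proportions. Let $A$ consist of the sequences whose letter frequencies in each group are within $L^{-1/3}$ of the corresponding marginal. Write $c=c(\omega)$, $U=e^{-I_0L}$ and $M=e^{cL/2}U^\omega$. The method of types \cite{cover} gives
\begin{equation}\label{eq:trial}
u(A)=Ue^{o(L)},\qquad \|\mathbf 1_A\|_K\gtrsim M .
\end{equation}

Put $\alpha=1/(1-\omega)$, so that $2<\alpha<n$. By positive definiteness and duality, the norm of $W$ from $L^{1/\omega}$ to $L^\alpha$ is $e^c$. Since $1/\omega\le\alpha$, Minkowski's inequality extends this bound to products:
\begin{equation}\label{eq:norm}
\|Kg\|_\alpha\le e^{cL}\|g\|_{1/\omega},\qquad \|g\|_K\le e^{cL/2}\|g\|_{1/\omega}.
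\end{equation}

\medskip\noindent\textbf{Step 3: a stable state.}
Choose $k_0=\theta^{-n}$, where $\theta=\|\mathbf 1_A\|_K/(4u(A))\gtrsim M/U$. By analogy with Hopfield's energy for graded neurons \cite{hopfield}, define on $[g_0,1]^\Omega$
\[
\mathcal H(g)=\|g\|_K-\theta\av{F(g)},\qquad F(y)=\int_{g_0}^y\Big(\frac{y'-g_0}{1-y'}\Big)^{1/n}dy' .
\]
Note that $\frac12(y-g_0)^{1+1/n}\le F(y)\le2$. The gradient of $\mathcal H$ in $L^2(u)$ is $\theta[\kappa^{1/n}-F'(g)]$, while $\dot g=(1-g)[\kappa-F'(g)^n]$. In the interior, each component of $\dot g$ is therefore a smooth positive multiple of the same component of the gradient.

Let $g$ maximize $\mathcal H$. Since $F'(g_0)=0$ and $F'(1)=\infty$, it is an interior point, and hence a steady state. It is stable by the argument of \L{}ojasiewicz \cite{absil}. Indeed, $\mathcal H$ is analytic near $g$, so there $|\nabla\mathcal H|$ is at least a constant times $(\mathcal H_{\max}-\mathcal H)^{\vartheta}$, for some $\vartheta<1$. The speed of a nearby trajectory is then at most a constant times the rate of decrease of $(\mathcal H_{\max}-\mathcal H)^{1-\vartheta}$. A trajectory that starts close enough has arbitrarily small total length.

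\medskip\noindent\textbf{Step 4: its information.}
Comparison with $\max(\mathbf 1_A,g_0)$ gives $\mathcal H(g)\ge\frac12\|\mathbf 1_A\|_K$. With $V=\av{F(g)}$, it follows that
\[
\|g\|_K\gtrsim M,\qquad \theta V\le\|g\|_K .
\]
Since $1/\omega>1+1/n$, we have $\|g\|_{1/\omega}\le g_0+(2V)^\omega$. Together with \eqref{eq:norm} and $g_0\le U^\omega$, this yields $V/U\lesssim1+(V/U)^\omega$. Hence $V\lesssim U$ and $\|g\|_{1/\omega}\lesssim U^\omega$. A steady state satisfies $g-g_0\le\kappa$, so
\begin{equation}\label{eq:frac}
\av{(g-g_0)^{\alpha/n}}\le\Big(\frac{\|Kg\|_\alpha}{\theta\|g\|_K}\Big)^{\alpha}
\lesssim\Big(\frac{e^{cL}U^{1+\omega}}{M^2}\Big)^{\alpha}=U .
\end{equation}
In particular, $\av g\lesssim U$. In the other direction, \eqref{eq:norm} gives $\av g\ge\av{g^{1/\omega}}\gtrsim U$. For any $\epsilon>0$, we deduce from \eqref{eq:frac} that
\[
p(g\le e^{-\epsilon L})\lesssim g_0/U+e^{-\epsilon(1-\alpha/n)L},
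\]
which is exponentially small. Because $-\Delta\le\log g\le0$, this implies $\E_p\log g=o(L)$. By \eqref{eq:I}, $I/L\to I_0$. Letting $I_0$ increase to $\dF$ slowly with $L$ proves part (a). \qed

\subsection{No steady state does better}

For $n=1$, part (b) follows from Theorem~\ref{th:onset}. Let $n\ge2$, and suppose that along some sequence of lengths there are steady states with $I=\Delta-o(L)$. We must show that $\dF\le C(r_*)$. Since we assume nothing about the shape of these states, the task is to extract a single-letter equation from them.

Write $v=\kappa^{1/n}=Kg/\theta$, where now $\theta=k^{-1/n}$. Changing one letter changes $\log v$ by at most $a$, and $\log g$ by at most $na$. From \eqref{eq:ss} and \eqref{eq:I},
\begin{equation}\label{eq:basic}
\tfrac12\min(1,v)^n\le g\le g_0+v,\qquad \av g=e^{-\Delta+o(L)},\qquad \E_p\log g=o(L).
\end{equation}

\medskip\noindent\textbf{Step 1: copies and templates lie at the edge of saturation.}
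Draw a copy $s$ and one of its templates $t$ from the law
\begin{equation}\label{eq:parent}
p(s)\,\frac{K(s,t)g(t)}{Kg(s)}=\frac{u(s)K(s,t)\,g(s)g(t)}{\theta\av g\,v(s)} .
\end{equation}
We show that $L^{-1}\log v(s)$ and $L^{-1}\log v(t)$ tend to zero in probability. The lower bound for $s$ follows from \eqref{eq:basic} and Markov's inequality. Fix a small $\epsilon>0$. Summing \eqref{eq:parent} over $s$ shows that the event $\{v(s)\ge e^{-\epsilon L},\,v(t)\le e^{-2\epsilon L}\}$ has probability at most $e^{-\epsilon L}$. This gives the lower bound for $t$.

The upper bounds use two standard facts. First, let $\nu$ be a product law, and let $E^+$ be the set of sequences within distance $j$ of a set $E$. Then $\nu(E^+)\ge\nu(E)^{1-j/L}$. Indeed, by Han's inequality \cite{cover}, some marginal of $\nu(\cdot\,|E)$ on $L-j$ sites has divergence at most $(1-j/L)\log(1/\nu(E))$ from that of $\nu$. The cylinder over its support lies in $E^+$. Second, by hypercontractivity \cite[Ch.~10]{odonnell}, there is an $\omega\in(1/2,1)$, depending only on $m$ and $a$, such that $\av{\phi K\phi}\le\|\phi\|_{1/\omega}^2$ for all $L$ and $\phi$. Hence $\E_pKg\le\av g^{2\omega-1}\to0$.

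Take $E=\{v\ge e^{\epsilon L}\}$ and $j=\lfloor\epsilon L/a\rfloor$. On $E^+$ we have $v\ge1$ and $g\ge1/2$. Thus
\[
\frac{\nu(g\mathbf 1_E)}{\nu(g)}\le2\nu(E)^{j/L}\le2\,[2\nu(g)]^{j/L}.
\]
With $\nu=u$, this shows that $s\in E$ has vanishing probability. With $\nu=K(s,\cdot)$, averaged over $s$, it shows the same for $t\in E$.

We can therefore choose sets $A$ on which $|\log v|=o(L)$ uniformly, and such that $A\times A$ has probability at least $1/2$ under \eqref{eq:parent}. By \eqref{eq:basic}, $\mathbf 1_A\lesssim g$. Consequently,
\begin{equation}\label{eq:A}
Z:=\av{\mathbf 1_AK\mathbf 1_A}\gtrsim\theta e^{-\Delta},\qquad K\mathbf 1_A\lesssim\theta v,\qquad u(A)\lesssim e^{-\Delta}.
\end{equation}
From now on, $(s,t)$ has the symmetric law
\[
P(s,t)=u(s)K(s,t)\mathbf 1_A(s)\mathbf 1_A(t)/Z .
\]
By \eqref{eq:A}, its marginal $P_1$ satisfies
\begin{equation}\label{eq:flat}
P_1\lesssim e^{\Delta}u,\qquad P_1\lesssim p,\qquad D(P_1\|u)\ge\Delta-o(L).
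\end{equation}
Choose $\epsilon_L\to0$, with $\epsilon_L\ge L^{-1/2}$, so that all the $o(L)$ terms so far are at most $\epsilon_LL$ in absolute value.

\medskip\noindent\textbf{Step 2: a scale at which erased letters are nearly independent.}
This step adapts the entropy argument behind correlation rounding \cite{montanari,raghavendra}. Erase a uniformly random set of $j$ sites of $s$. Let $d_j$ be the mean divergence from $u$ of one erased letter, given all the letters that were kept. Then $\log m\ge d_1\ge\dots\ge d_L\ge0$. By the chain rule, the whole erased block has mean conditional divergence $d_1+\dots+d_j$.

Choose integers $N\to\infty$ with $N^N\epsilon_L\to0$. Among the $N$ scales $\ell=N^i\lceil\epsilon_LL\rceil$, $1\le i\le N$, one satisfies $d_{\ell/N}-d_\ell\le(\log m)/N$. For this $\ell$,
\begin{equation}\label{eq:scale}
\epsilon_LL\ll\ell\ll L,\qquad \sum_{j\le\ell}(d_j-d_\ell)=o(\ell),\qquad d_\ell\ge\dF-o(1).
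\end{equation}
The last bound follows from \eqref{eq:flat} and $D(P_1\|u)\le\ell\log m+Ld_\ell$.

Let $X$ be an independent, uniformly random set of $\ell$ sites. All conditional laws below are also conditioned on $X$. Put $z=s_{X^c}$. For $i\in X$, define a law on letters by
\[
Q_i=\E_P\big[\,p\big(s_i=\cdot\mid z,(s_j)_{j\in X,\,j<i}\big)\,\big|\,z\big].
\]
Its spread is at most $e^{na}$. The chain rule and joint convexity of the divergence give
\begin{equation}\label{eq:Qi}
\E\sum_{i\in X}D\big(P(s_i|z)\,\|\,Q_i\big)\le D(P_1\|p)=o(\ell).
\end{equation}
Define
\[
\widehat P(s)=P(z)\prod_{i\in X}Q_i(s_i),\qquad G=\log(\widehat P/u)-\Delta ,
\]
with $e^G=0$ where $P(z)=0$. The mean of $D(P_1\|\widehat P)$ equals the sum in \eqref{eq:scale} plus the left side of \eqref{eq:Qi}, so it is $o(\ell)$. The negative part of $\log(P_1/\widehat P)$ has mean at most $1$. Also, \eqref{eq:flat} gives $\E|\log(P_1/u)-\Delta|=O(\epsilon_LL)$. Therefore
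\begin{equation}\label{eq:G}
\av{e^G}=e^{-\Delta},\qquad \E|G(s)|=o(\ell).
\end{equation}

\medskip\noindent\textbf{Step 3: two bounds on the erased block.}
Given $(t,z)$, let $\nu$ be the law on sequences that equals $z$ outside $X$ and has independent letters with laws $W(\cdot,t_i)$ on $X$. The conditional law of $s$ is $\nu(\cdot\,|A)$. Put $J=-\log\nu(A)$. For fixed $X$ and any $\phi\ge0$, the definition of $P$ gives
\[
\E\big[e^J\nu(\phi)\big]\le\av{\phi\,K\mathbf 1_A}/Z .
\]
For $\phi=\mathbf 1[v>1]\le2g$, the symmetry of $K$ gives $\av{\phi K\mathbf 1_A}\le2\theta\av{\mathbf 1_Av}\lesssim\theta e^{-\Delta}$. For $\phi=\mathbf 1[v\le1]e^{\beta G}$, H\"older's inequality gives
\[
\av{\phi K\mathbf 1_A}\lesssim\theta\av{\min(1,v)e^{\beta G}}
\le\theta\av{\min(1,v)^n}^{1/n}\av{e^G}^\beta\lesssim\theta e^{-\Delta}.
\]
This is where the exponent $\beta=(n-1)/n$ enters. All hidden factors here are $e^{O(\epsilon_LL)}$. Choose $\xi$ with $\epsilon_LL+\sqrt\ell\ll\xi\ll\ell$. By \eqref{eq:A} and Markov's inequality, with probability tending to one,
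\begin{equation}\label{eq:two}
\nu(v>1)\le e^{-J+\xi},\qquad \nu\big(\mathbf 1[v\le1]e^{\beta G}\big)\le e^{-J+\xi}.
\end{equation}

\medskip\noindent\textbf{Step 4: the conditional law is nearly a tilted product.}
For $0\le\gamma\le\beta$, let $\psi(\gamma)=\log\nu(e^{\gamma G})$ and $\nu_\gamma=e^{\gamma G-\psi(\gamma)}\nu$. On $X$, this is a product law with factors proportional to $W(\cdot,t_i)Q_i^\gamma$. Put $J_\gamma=\gamma\psi'(\gamma)-\psi(\gamma)$, which is continuous and vanishes at $0$. We claim that, for large $L$, \eqref{eq:two} implies
\begin{equation}\label{eq:claim}
\psi(\gamma)\le-J+3\xi\quad\text{for some }\gamma\in[0,\beta].
\end{equation}
If $J\le3\xi$, take $\gamma=0$. Otherwise, take the largest $\gamma\in[0,\beta]$ with $J_\gamma\le J-3\xi$.

Under $\nu_\gamma$, the variable $G$ is a constant plus $\ell$ independent, uniformly bounded terms. The event $E=\{|G-\psi'(\gamma)|\le\xi/2\}$ thus has probability $1-o(1)$. On $E$, the density of $\nu_\gamma$ relative to $\nu$ is at most $e^{J_\gamma+\xi/2}$. The first bound in \eqref{eq:two} gives $\nu_\gamma(E\cap\{v>1\})\le e^{-3\xi/2}$, so $\nu_\gamma(E\cap\{v\le1\})\ge1/2$. Restricting the second bound to this event, we get
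\[
\tfrac12\exp\big[\beta\psi'(\gamma)-J_\gamma-\xi/2\big]\le e^{-J+\xi},
\quad\text{and hence}\quad \beta\psi'(\gamma)-J_\gamma\le-J+2\xi .
\]
If $\gamma=\beta$, the last left side is $\psi(\beta)$. If $\gamma<\beta$, then $J_\gamma=J-3\xi$, which forces $\psi'(\gamma)<0$ and $\psi(\gamma)\le-J_\gamma$. Both cases give \eqref{eq:claim}.

With this choice of $\gamma$,
\[
D\big(\nu(\cdot\,|A)\,\|\,\nu_\gamma\big)=J+\psi(\gamma)-\gamma\,\E[G\,|\,t,z]\le3\xi+\E\big[\,|G|\,\big|\,t,z\big].
\]
When \eqref{eq:two} fails, take $\gamma=0$; the divergence is then $O(\ell)$. Finally, round $\gamma$ down to a multiple of $1/\ell$, which changes $\log\nu_\gamma$ by $O(1)$. By \eqref{eq:G}, we have obtained $\gamma=\gamma(X,t,z)\in[0,\beta]$, with at most $\ell+1$ possible values, such that
\begin{equation}\label{eq:tilt}
\E\,D\big(P(s\,|\,t,z)\,\|\,\nu_\gamma\big)=o(\ell).
\end{equation}
Since $P$ is symmetric, the same holds with $s$ and $t$ exchanged. Denote the corresponding objects by $z'=t_{X^c}$, $Q_i'$ and $\gamma'$.

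\medskip\noindent\textbf{Step 5: reduction to one letter.}
Choose $i$ uniformly in $X$, and let $\mu$ be the law of $(s_i,t_i)$ given
\[
\mathcal F=\big(X,\,i,\,z,\,z',\,\gamma,\,\gamma',\,(s_j,t_j)_{j\in X,\,j<i}\big).
\]
Conditioning also on $\gamma'$ in \eqref{eq:tilt} adds at most $\log(\ell+1)$. Apply the chain rule along $X$, and then use convexity to reduce the conditioning to $(t_i,\mathcal F)$. This shows that the law of $s_i$ given $(t_i,\mathcal F)$ has mean divergence $o(1)$ from the normalized vector $W(\cdot,t_i)Q_i^\gamma$. The symmetric statement holds for $t_i$ given $(s_i,\mathcal F)$.

The variables $(\mu,Q_i,Q_i',\gamma,\gamma')$ lie in a fixed compact set, on which $Q_i$ and $Q_i'$ are bounded away from zero. Pass to a subsequential limit in distribution, $(\mu,Q,Q',\gamma,\gamma')$. By Pinsker's inequality, both conditional relations hold exactly in the limit. Two strictly positive conditional kernels determine a joint law, because their composition has a unique stationary law. Hence, almost surely,
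\begin{equation}\label{eq:limit}
\mu(\sigma,\sigma')\propto Q(\sigma)^\gamma\,W(\sigma,\sigma')\,Q'(\sigma')^{\gamma'} .
\end{equation}
The variables $Q$ and $Q'$ have the same distribution. Before the limit, the first marginal $\mu_1$ has mean $P(s_i|z)$ given $(X,i,z)$. Thus \eqref{eq:Qi}, tested against continuous functions of $Q_i$, and \eqref{eq:scale} give
\begin{equation}\label{eq:cons}
\E[\mu_1\,|\,Q]=Q,\qquad \E\,D(Q\|u)\ge\dF .
\end{equation}

Let $r\le e^{na}$ be the essential supremum of $\spr(Q)$. By \eqref{eq:limit}, $\mu_1\propto Q^\gamma\cdot W\big((Q')^{\gamma'}\big)$. Lemma~\ref{lem:one}(i) gives
\[
\spr(\mu_1)\le\spr(Q)^\beta f(r^\beta).
\]
Averaging preserves a common bound on the spread, so \eqref{eq:cons} implies $\spr(Q)\le\spr(Q)^\beta f(r^\beta)$. Therefore $r\le f(r^\beta)^n$, or equivalently $r^\beta\le f(r^\beta)^{n-1}$. It follows that $r^\beta\le R_{n-1}$ and $r\le r_*$. The second relation in \eqref{eq:cons} now gives $\dF\le C(r_*)$, which proves part (b). \qed

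\section{Extensions}

\subsection{Limits on the Alphabet}

With a permanent template, the ratio studied in \cite{hernandez} peaks near $m=e^{\Delta\mu_r}$ at high specificity. Heredity imposes a ceiling on $m$ that depends on neither $\Delta\mu_r$ nor the fuel. For $R>1$ and $j\ge1$,
\[
f(R)^j-1\le jB^{j-1}(f(R)-1)<jB^j(R-1)/m .
\]
Hence $R_j=1$ once $m\ge je^{ja}$. Any heredity therefore requires $m<ne^{na}$, and heredity at the Landauer limit requires $m<(n-1)e^{(n-1)a}$. By \eqref{eq:quad}, the sharper condition
\[
m\le1+(e^a-1)^2/4
\]
is necessary both for heredity with two templates and for the Landauer limit with three.

For three templates and $e^a>B_o$, the threshold in Theorem~\ref{th:main} has a closed form:
\[
r_*=\left(\frac{e^a-1+\sqrt{(e^a-1)^2-4(m-1)}}{2}\right)^{3}.
\]
At $m=4$ and $a=4$, $C(r_*)$ is within $3\times10^{-4}$ of the maximum $\log4\approx1.386$. The permanent-template channel of \cite{hernandez} carries about $1.12$ nats per monomer at these parameters.

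\subsection{Several Templated Pathways}

The impossibility results also hold when fuel-driven pathways with the same specificity and different orders act together, so that $\kappa=\sum_{j=1}^nk_j(Kg)^j$ with $k_j\ge0$, not all zero. In Theorem~\ref{th:onset}, the ratio of $\kappa$ between neighboring sequences is still at most $f(R)^n$. In Theorem~\ref{th:main}(b), choose $\theta$ with $\sum_jk_j\theta^j=1$ and put $v=Kg/\theta$. The one-letter bounds and \eqref{eq:basic} still hold, and the proof uses nothing else about the kinetics. In particular, no such combination of one- and two-template pathways reaches the Landauer limit.

\section{Discussion}

In this ensemble, copying and heredity have different requirements. One permanent template is enough to approach the Landauer limit \cite{genthon27}. A population that supplies its own templates needs two per assembly to keep any information in a steady state, and three to keep it at that limit. The cost that remains with two templates cannot be removed by tuning the rates or by arranging the population in some other way in sequence space.

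Two questions within the model remain open. Our proof of Theorem~\ref{th:main}(b) uses compactness and does not give the size of the gap $\delta$. Also, for $m\ge3$, the theorem does not decide the case $\dF\le C(r_*)$ when $R_{n-1}>1$ but $e^a\le B_o$. For four letters and three templates, this window is approximately $4.46\le e^a\le4.52$.

The model itself has limits. Equation~\eqref{eq:dyn} takes the volume to infinity before the length, so it omits the fluctuations of finite populations. As in \cite{genthon25,hernandez}, a whole chain is assembled in one coarse-grained step. As in \cite{genthon27}, the efficient states use a rate constant that may depend exponentially on $L$. Their stability has been proved only for the competition rule \eqref{eq:comp}. A natural next question is whether the threshold at $n-1$ templates persists when chains are built one monomer at a time.

\end{document}
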